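# Total long-run exploitation of finite-memory adaptive players in discounted repeated prisoner's dilemma games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated prisoner's dilemma, a zero-determinant (ZD) strategy can lead an opponent who keeps improving its own payoff to unconditional cooperation. The gain is limited, because an opponent who has found a best reply keeps at least the payoff of mutual defection. We show that this limit disappears in the long run if the opponent has finite memory and discounts the future. Let its discount factor satisfy $\delta_c<\delta<1$, where $\delta_c$ is the known threshold for ZD strategies. For the game without errors, we construct one fixed strategy, which has unbounded memory and depends only on $\delta$ and the payoffs. For every finite memory length of the opponent, and at the end of every adapting path, this strategy almost surely earns the temptation payoff as its undiscounted average and leaves the opponent the sucker's payoff. In donation games the threshold $\delta_c$ is sharp for opponents who may stop at a local optimum. If the opponent's memory length $n$ is known and $\delta$ exceeds a second explicit threshold, memory $n+1$ suffices, whereas memory $n$ never does. Versions of the main result hold under small implementation errors, and under small observation errors when a bound on $n$ is known.

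## Keywords

Prisoner's dilemma, repeated games, discount factor, zero-determinant strategies, adapting path, finite memory, exploitation

## 1 Introduction

In the prisoner's dilemma (PD), two players choose between cooperation and defection. Both receive $R$ if both cooperate and $P$ if both defect. A lone defector receives $T$ and its partner $S$, where $S<P<R<T$. When the game is repeated, each player can reward and punish the other, and can thereby influence what the other learns to do.

Press and Dyson [1] found zero-determinant (ZD) strategies, which impose a linear relation on the two payoffs. They predicted that an opponent who gradually improves its payoff against an extortionate ZD strategy becomes an unconditional cooperator. Chen and Zinger [2] proved this for all adapting paths of a memory-1 opponent when $2P<T+S<2R$. Mirani and McAvoy [3] showed that adaptation can stop at local optima outside this range. ZD strategies also exist when payoffs are discounted by a factor $\delta$ above a threshold $\delta_c$ [4, 5]. Motivated by the human tendency to undervalue future payoffs, Miyagawa, Mamiya and Ichinose [6] extended the theorem of Chen and Zinger to $\delta_c<\delta<1$. They left open the cases of errors and of general PD payoffs.

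Behind these studies is the question of how much a fixed strategy can take from an adaptive opponent. ZD strategies meet a ceiling, since the opponent can secure $P$ by defecting. For $(T,R,P,S)=(5,3,1,0)$, the ceiling is $13/3$. Discounting has appeared in this theory as a restriction on the controlling player.

Here, we show that discounting removes the ceiling on long-run payoffs. For $\delta_c<\delta<1$ and play without errors, a single strategy of unbounded memory earns the undiscounted average $T$ against every fully adapted opponent of finite memory. It does not need to know the memory length, and the condition $2P<T+S$ is not required. For opponents who may stop at a local optimum, we determine the exact discount threshold in donation games, and for long memories whenever $T+S\le R+P$. We also show that one extra round of memory suffices when $\delta$ is large enough, and we treat small errors.

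Several related effects are known. Players with different time preferences can trade early payoffs for late ones, but in equilibrium both keep individually rational continuation payoffs [7]. Particular online learning rules can be misled by building up a record and then changing behavior [8, 9, 10]. Our opponent holds no mistaken belief: it evaluates its payoff exactly, and it may reach the global optimum within its memory class. For restricted classes of policies, discounted and average objectives are known to conflict [11, 12]. Our contribution is to show that an opponent can drive this conflict to its extreme, for all memory lengths and all local optima at once.

The proofs use equalizer strategies [13, 1], their counterparts under private monitoring [14], and the policy gradient formula [15]. Our incentives work whatever the opponent does later, as in Li's obvious dominance [16]. The record of previously seen words is borrowed from Ziv and Lempel [17].

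## 2 Model

Players $X$ and $Y$ choose actions $x_t,y_t\in\{\mathrm C,\mathrm D\}$ simultaneously in rounds $t=0,1,\dots$. As in [6], we normalize $(R,P)=(1,0)$ and assume
$$S<0,\qquad 1<T,\qquad T+S<2 .$$
At the outcome $(x,y)$, player $Y$ receives $u(x,y)$ and player $X$ receives $u(y,x)$, where
$$u(\mathrm C,\mathrm C)=1,\quad u(\mathrm C,\mathrm D)=T,\quad u(\mathrm D,\mathrm C)=S,\quad u(\mathrm D,\mathrm D)=0 .$$
Donation games are those with $T+S=1$.

The history $H_t$ lists the outcomes of the rounds before $t$. A strategy of $X$ gives a cooperation probability $\pi_t$ as a function of $H_t$. It is fixed once and for all.

A *window* is a finite sequence of outcomes. Player $Y$ has memory $n\ge1$: in round $t$ it sees the window $h_t$ formed by the last $\min(t,n)$ outcomes, and it cooperates with probability $q_{h_t}$. Windows of length $n$ are called *full*, and shorter ones are called *opening* windows. The strategy of $Y$ is the vector $\boldsymbol q=(q_h)$. For $n=1$, this is the five-component strategy of [6]. Memory-$m$ strategies of $X$ are defined in the same way.

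Player $Y$ judges a strategy by
$$s_Y(\boldsymbol q)=(1-\delta)\sum_{t\ge0}\delta^t\,\mathbb E\,u(x_t,y_t),\qquad 0<\delta<1 .$$
As in [6], $\delta$ expresses the undervaluation of future payoffs. It is not a probability of continuing the game, which goes on forever. A player's *long-run payoff* is the limit of its undiscounted average payoff over the first $N$ rounds. We use the thresholds
$$\delta_c=\max\Big(\frac{T-1}{T},\frac{-S}{1-S}\Big),\qquad \delta_0=\min\Big(\frac{T-1}{T},\frac{-S}{1-S}\Big).$$

Play is free of errors unless we specify one of the following models.

- *Implementation errors of rate $\varepsilon$.* Each chosen action is reversed independently with probability $\varepsilon$. Both players see the realized actions. Histories, windows and payoffs refer to these.
- *General errors of size $\varepsilon$.* After the choices $(x,y)$, player $X$ receives a private signal $\omega\in\{\mathrm C,\mathrm D\}$, and $Y$ receives a private record from a finite set. The pair is drawn afresh from a law that depends only on $(x,y)$. We assume that $\mathbb P(\omega\ne y\mid x,y)\le\varepsilon$ and that the expected stage payoff $\tilde u(x,y)$ of $Y$ is within $\varepsilon$ of $u(x,y)$. The window of $Y$ consists of its last $\min(t,n)$ records.

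The second model covers implementation and observation errors together, including correlated ones.

## 3 Result

An adaptive player changes $\boldsymbol q$ so as to increase $s_Y$. Its adapting path ends when no further improvement is available [2, 6]. We use only the following property of the end point.

**Definition 1.** A strategy $\boldsymbol q$ is *terminal* if, for every window $h$,
$$\frac{\partial s_Y}{\partial q_h}\le0\ \text{ when } q_h<1,\qquad \frac{\partial s_Y}{\partial q_h}\ge0\ \text{ when } q_h>0 .$$

A strategy that is not terminal is improved by every sufficiently small change of one component in the appropriate direction. Hence the end point of every adapting path is terminal. So are all local maxima, all global maxima, and all fixed points of projected gradient ascent. Global maxima exist because $s_Y$ is continuous.

**Definition 2.** Let $F_N$ be the number of rounds $t<N$ whose outcome is not $(\mathrm D,\mathrm C)$. A strategy $\boldsymbol q$ is *totally exploited* if $F_N/N\to0$ almost surely.

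In this case, the long-run payoffs are $T$ for $X$ and $S$ for $Y$. These are the largest and smallest payoffs of the game.

**Theorem 1.** *Let $\delta_c<\delta<1$. Player $X$ has a strategy, depending only on $T$, $S$ and $\delta$, against which every terminal strategy of every memory length $n\ge1$ is totally exploited. Moreover, $\mathbb EF_N=O(\sqrt N\log N)$, with a constant that depends only on $T,S,\delta$ and $n$.*

Theorem 1 of [6] concerns $n=1$ and $T+S>0$, and it leaves $Y$ a nonnegative payoff. The next theorem shows how far the discount factor can be lowered.

**Theorem 2.**

*(a) For each integer $k\ge1$, player $X$ has a deterministic strategy, depending on $k$ alone, that totally exploits every terminal strategy of memory $n\ge k$ whenever*
$$1-(1-\delta)T>\frac{2\delta^k(T-S)}{1-\delta}.\tag{1}$$
*For each $\delta\in((T-1)/T,\,1)$, this inequality holds for all large $k$.*

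*(b) If $\delta<\delta_0$, then for every strategy of $X$ and every $n\ge1$, the function $s_Y$ has a local maximum at which $Y$ always defects.*

Thus, when $T+S\le1$, the threshold for exploiting all terminal strategies of sufficiently long memory is exactly $(T-1)/T$. This is also the threshold at which the grim trigger sustains mutual cooperation. In donation games $\delta_0=\delta_c$, so the threshold in Theorem 1 is sharp for every $n$.

We next ask how much memory $X$ needs if it knows $n$.

**Theorem 3.** *Let $Y$ have memory $n$.*

*(a) Suppose that $X$ has memory at most $n$. At every global maximum of $s_Y$, the expected long-run payoff of $Y$ is at least $0$, and that of $X$ is at most $(T-S)/(1-S)<T$.*

*(b) Suppose that $\delta_1<\delta<1$, where $\delta_1=\max(T-1,-S)/(1-S)$. Then $X$ has a strategy of memory $n+1$ such that, at every terminal strategy, almost surely $Y$ always cooperates and $X$ defects from some round on.*

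We have $\delta_1<1$, and $\delta_1=\delta_c$ when $T+S\le1$. The last theorem concerns errors and the time before exploitation begins.

**Theorem 4.** *Let $\delta_c<\delta<1$. There is $\varepsilon_0>0$ such that the following hold.*

*(a) Consider implementation errors of rate $\varepsilon\le\varepsilon_0$, and let $\eta>0$. Player $X$ has one strategy with the following property for every $n$ and every terminal strategy. Almost surely, $X$ chooses $\mathrm D$ with limiting frequency $1$, and $Y$ chooses $\mathrm C$ with lower limiting frequency at least $1-\eta$.*

*(b) Consider a given law of general errors of size $\varepsilon\le\varepsilon_0$. There is an integer $\lambda$ such that, for each $m\ge1$, player $X$ has a strategy that always chooses $\mathrm D$ from round $\lambda m$ on, and against which every terminal strategy of memory $n\le m$ almost surely chooses $\mathrm C$ in every round.*

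*(c) Without errors, this linear order is optimal. Against any strategy of $X$, every terminal strategy of memory $n$ satisfies $\lim_N\mathbb EF_N\ge n(1-\delta)|S|/(T-S)$.*

The proof of Theorem 1 runs as follows. Player $Y$ must treat all occurrences of a window alike, while discounting gives extra weight to the first one. Whenever a window that $X$ intends to use appears for the first time, $X$ offers a bonus for cooperation. It then plays an equalizer, which gives $Y$ no incentive either way, until all later effects weigh less than this bonus. The derivative for that window is therefore positive at every $\boldsymbol q$ under which the window occurs. Finally, new windows become so rare that $X$ is free to defect in almost every round.

## 4 Proof

### 4.1 Partial derivatives and equalizers

For a history $H$ of length $t$, start the play from $H$, prescribe $y_t=y$, and let the players follow their strategies otherwise. We write $\mathbb E[\,\cdot\mid H,y]$ for the resulting expectation. Define
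$$G(H,y)=(1-\delta)\,\mathbb E\Big[\sum_{s\ge t}\delta^su(x_s,y_s)\,\Big|\,H,y\Big],\qquad A_t=G(H_t,\mathrm C)-G(H_t,\mathrm D).$$
Then $|A_t|\le\delta^t(T-S)$.

Replace $\boldsymbol q$ by $\boldsymbol q'$ first in round $0$, then also in round $1$, and so on. Adding the successive changes of payoff gives
$$s_Y(\boldsymbol q')-s_Y(\boldsymbol q)=\sum_{t\ge0}\mathbb E_{\boldsymbol q'}\big[(q'_{h_t}-q_{h_t})A_t\big],$$
where $A_t$ is computed with $\boldsymbol q$. Let $\boldsymbol q'\to\boldsymbol q$ in one component. Dominated convergence gives the policy gradient formula [15].

**Lemma 1.** *For every strategy of $X$, every $\boldsymbol q$ and every window $h$,*
$$\frac{\partial s_Y}{\partial q_h}=\mathbb E\sum_{t:\,h_t=h}A_t .$$

We call numbers $p(x,y)\in[0,1]$ an *equalizer* if there are $w_{\mathrm D}<w_{\mathrm C}$ such that, with $\Delta=w_{\mathrm C}-w_{\mathrm D}$,
$$(1-\delta)u(x,y)+\delta\big(w_{\mathrm D}+\Delta\,p(x,y)\big)=w_x\qquad\text{for all }x,y.\tag{2}$$

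To construct one for $\delta>\delta_c$, take $w_{\mathrm C}=1-\xi$ and $w_{\mathrm D}=\xi$. At the outcomes $(\mathrm C,\mathrm C)$, $(\mathrm C,\mathrm D)$, $(\mathrm D,\mathrm C)$ and $(\mathrm D,\mathrm D)$, Eq. (2) requires $w_{\mathrm D}+\Delta p$ to equal
$$1-\frac\xi\delta,\qquad \frac{1-\xi-(1-\delta)T}{\delta},\qquad \frac{\xi-(1-\delta)S}{\delta},\qquad \frac\xi\delta .$$
Since $\delta>\delta_c$, the two middle values tend to limits in $(0,1)$ as $\xi\to0$. Hence all four values lie strictly between $\xi$ and $1-\xi$ for small $\xi>0$. Thus $0<p(x,y)<1$.

Now take any equalizer and any strategy of $X$. We measure the departure of the strategy from the equalizer by
$$d_s=\pi_s-p(x_{s-1},y_{s-1}),\qquad Z_t=\sum_{s>t}\delta^sd_s .$$
With $v_s=w_{\mathrm D}+\Delta\pi_s$, Eq. (2) reads
$$(1-\delta)u(x_s,y_s)=w_{x_s}-\delta v_{s+1}+\delta\Delta\,d_{s+1}.$$
The conditional mean of $w_{x_s}$ given $H_s$ and $y_s$ is $v_s$. Multiplying by $\delta^s$ and summing therefore gives $G(H_t,y)=\delta^tv_t+\Delta\,\mathbb E[Z_t\mid H_t,y]$. This telescoping is the usual argument for ZD strategies [4, 18]. We have proved the following.

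**Lemma 2.** *For every equalizer and every strategy of $X$,*
$$A_t=\Delta\big(\mathbb E[Z_t\mid H_t,\mathrm C]-\mathbb E[Z_t\mid H_t,\mathrm D]\big).$$
*If $\delta_c<\delta<1$, there are an equalizer and a number $\gamma>0$ with $2\gamma\le p(x,y)\le1-2\gamma$ for all $x,y$.*

### 4.2 Teaching an arbitrary set of windows

Let $\delta_c<\delta<1$, and fix $p$ and $\gamma$ as in Lemma 2. Let $\mathcal W$ be any set of nonempty windows, of any lengths. Let $a_0,a_1,\dots$ be any probabilities.

Call round $t$ a *lesson* if some member of $\mathcal W$ is a suffix of $H_t$ but of no earlier $H_s$. Denote the lessons by $t_1<t_2<\cdots$. For an integer $\sigma\ge0$, let $b(\sigma)$ be the least integer $b\ge2$ such that
$$\frac{4\delta^b}{1-\delta}\Big(\sigma+b+\frac1{1-\delta}\Big)<\gamma\delta.\tag{3}$$
The function $b$ is nondecreasing, and $b(\sigma)=O(\log(\sigma+2))$. Set
$$\tau_0=0,\qquad \sigma_i=\max(t_i,\tau_{i-1}),\qquad \tau_i=\sigma_i+b(\sigma_i).$$

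The *teaching strategy* acts as follows in round $t$, where $i$ is the number of lessons before $t$.

- If $t\ge\tau_i$, the round is called *free*, and $\pi_t=a_t$.
- If $t<\tau_i$, then $\pi_t=p(x_{t-1},y_{t-1})$, increased by the bonus $\gamma\delta^{\sigma_i-t_i}$ if $t=t_i+1$ and $y_{t_i}=\mathrm C$.

The round after a lesson is never free. The bonus of lesson $i$ thus has discounted weight $\gamma\delta^{\sigma_i+1}$, as if the lesson had taken place in round $\sigma_i$. This keeps the weights well separated even when lessons follow each other immediately.

Fix a history $H_t$, and let $i(t)$ be the number of lessons up to and including round $t$. Put $r=\max(\tau_{i(t)},t+1)$. On every continuation of $H_t$, the sum $Z_t$ has three parts.

1. If $t$ is a lesson and $y_t=\mathrm C$, it contains $\gamma\delta^{\sigma_{i(t)}+1}$.
2. It contains bonuses of later lessons. Their numbers $\sigma_j$ are distinct integers, each at least $r$. These terms therefore total at most $\delta^r/(1-\delta)$.
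3. It contains terms from free rounds. These rounds are at least $r$, and $|d_s|\le1$. These terms total at most $\delta^r/(1-\delta)$ in absolute value.

By Lemma 2,
$$\frac{A_t}{\Delta}\ge\gamma\delta^{\sigma_{i(t)}+1}\,\mathbf 1\{t\text{ is a lesson}\}-\frac{4}{1-\delta}\,\delta^{\max(\tau_{i(t)},\,t+1)}.\tag{4}$$

Let $Y$ have memory $n$, and let $h\in\mathcal W$ have length $n$. Consider any sequence of play in which $h$ occurs. Its first occurrence is a lesson, say $t_i$, and every occurrence $t$ has $\tau_{i(t)}\ge\tau_i$. For every integer $\tau\ge1$,
$$\sum_{t\ge0}\delta^{\max(\tau,\,t+1)}\le\delta^\tau\Big(\tau+\frac1{1-\delta}\Big).\tag{5}$$
Equations (3)–(5) give
$$\frac1\Delta\sum_{t:\,h_t=h}A_t\ \ge\ \gamma\delta^{\sigma_i+1}-\frac{4\delta^{\tau_i}}{1-\delta}\Big(\tau_i+\frac1{1-\delta}\Big)>0 .$$
By Lemma 1, the derivative with respect to $q_h$ is positive if $h$ occurs with positive probability.

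We also count the rounds that are not free. If $t$ is such a round, take the least $j$ with $t<\tau_j$. Then $t_j<t$ and $\tau_{j-1}\le t$. Hence $t$ lies in the interval $[\sigma_j,\tau_j)$, whose length is $b(\sigma_j)\le b(t)$. This proves the following lemma.

**Lemma 3.** *Let $X$ use the teaching strategy.*

*(i) For every $n$ and every $\boldsymbol q$, we have $\partial s_Y/\partial q_h>0$ for each full window $h\in\mathcal W$ that occurs with positive probability. If $\boldsymbol q$ is terminal, then $q_h=1$ for all these windows.*

*(ii) If $\Lambda_N$ is the number of lessons before round $N$, then at most $\Lambda_Nb(N)$ rounds before $N$ are not free.*

### 4.3 Proof of Theorem 1

Let $\mathcal W$ consist of all nonempty windows in which $X$ always defects, and let $a_t=0$. This teaching strategy does not depend on $n$.

Fix $n$ and a terminal $\boldsymbol q$. By Lemma 3(i), almost surely $Y$ cooperates in every round that follows $n$ consecutive defections of $X$. A round $t\ge n$ therefore has outcome $(\mathrm D,\mathrm C)$ unless $X$ cooperates in one of the rounds $t-n,\dots,t$. Since $X$ defects in all free rounds,
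$$F_N\le n+(n+1)\Lambda_Nb(N).\tag{6}$$

Let $W_t$ be the longest suffix of $H_t$ in which $X$ always defects. At a lesson, $W_t$ has a suffix that has not appeared before. Hence different lessons have different words $W_t$. Fix an integer $J\ge1$, and divide the lessons before $N$ into two groups.

*Lessons with $|W_t|\le J$.* Within $W_t$, player $Y$ cooperates at every position after the $n$th. There are thus at most $2^n$ possible words of each length, and at most $2^nJ$ such lessons.

*Lessons with $|W_t|>J$.* Assign to such a lesson the maximal run of defections of $X$ that contains round $t-1$. At most $N/J$ runs are assigned in this way. If $x_{t+1}=\mathrm C$, the assigned run ends in round $t-1$ or $t$. Hence at most $2N/J$ of these lessons have $x_{t+1}=\mathrm C$. On the other hand, round $t+1$ is not free, so $x_{t+1}=\mathrm C$ has probability at least $2\gamma$ given $H_t$. The expected number of lessons in this group is therefore at most $N/(\gamma J)$.

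Taking $J=\lceil\sqrt N\rceil$ gives $\mathbb E\Lambda_N=O(\sqrt N)$. Equation (6) then gives $\mathbb EF_N=O(\sqrt N\log N)$. In particular, $\sum_k\mathbb EF_{2^k}/2^k<\infty$, so $F_{2^k}/2^k\to0$ almost surely. Since $F_N$ is nondecreasing, $F_N/N\to0$ almost surely. ∎

### 4.4 Proof of Theorem 2

**(a)** Define $W_t$ as above. Call round $t$ a *test* if $|W_t|\ge k$ and $W_t\ne W_s$ for all $s<t$. Player $X$ acts as follows.

- It cooperates in every test.
- If $Y$ cooperates in the test, $X$ cooperates in the next $k$ rounds.
- If $Y$ defects in the test, $X$ defects in the next $k-1$ rounds and then cooperates once.
- In all other rounds, $X$ defects.

After a test $t$, we have $|W_s|<k$ for $t<s\le t+k$. Hence these instructions never overlap.

Let $n\ge k$, and let $h$ be a full window in which $X$ always defects. Its first occurrence $t$ is a test, because $W_s=W_t$ would imply $h_s=h_t$. Player $Y$ receives at least $1$ when $X$ cooperates and at most $0$ when $X$ defects. Thus
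$$G(H_t,\mathrm C)\ge\delta^t\big[1-\delta^k(T-S)\big],\qquad G(H_t,\mathrm D)\le\delta^t\big[(1-\delta)T+\delta^k(T-S)\big].$$
Every later occurrence $s$ of $h$ has $s>t+k$ and $A_s\ge-\delta^s(T-S)$. It follows from Eq. (1) that
$$\sum_{s:\,h_s=h}A_s\ge\delta^t\Big[1-(1-\delta)T-\delta^k(T-S)\Big(2+\frac\delta{1-\delta}\Big)\Big]>0 .$$
By Lemma 1, a terminal strategy almost surely cooperates after every $n$ consecutive defections of $X$.

The words $W_t$ of different tests are distinct and occupy disjoint sets of rounds. For every $J$, there are therefore at most $2^{J+1}+N/J$ tests before round $N$. Thus the number of tests is $o(N)$. Player $X$ cooperates at most $k+1$ times per test, so $F_N=o(N)$ almost surely.

**(b)** Let $\boldsymbol q^\circ$ defect in round $0$ and afterwards repeat its own last action. Under $\boldsymbol q^\circ$, player $Y$ always defects. Let every component of $\boldsymbol q$ be within $\zeta$ of that of $\boldsymbol q^\circ$. Couple the two plays so that they agree until the first round $t$ in which $\boldsymbol q$ cooperates, and condition on the history up to that choice.

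In round $t$, the strategy $\boldsymbol q$ earns at least $c=\min(T-1,-S)$ less than $\boldsymbol q^\circ$. In round $t+j$, it defects with probability at most $j\zeta$, so it earns at most $1+j\zeta T$ in expectation. The strategy $\boldsymbol q^\circ$ earns at least $0$ in every round. The conditional gain of $\boldsymbol q$ over $\boldsymbol q^\circ$ is thus at most
$$\delta^t\Big[-(1-\delta)c+\delta+\frac{\delta\zeta T}{1-\delta}\Big].$$
Since $\delta<\delta_0=c/(1+c)$, this is negative for small $\zeta$. If $\boldsymbol q$ never cooperates, the two plays coincide. Hence $s_Y(\boldsymbol q)\le s_Y(\boldsymbol q^\circ)$. ∎

### 4.5 Proof of Theorem 3

**(a)** If $X$ has memory at most $n$, then $Y$ faces a finite discounted Markov decision problem with state $h_t$. Such a problem has a stationary policy that is optimal among all policies [19]. A global maximum of $s_Y$ is therefore a best reply among all strategies.

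After every history of positive probability, the normalized continuation payoff of $Y$ is then nonnegative. Otherwise, permanent defection from that history would be an improvement. Let $V_t\in[0,T]$ be the mean continuation payoff in round $t$. Since $(1-\delta)\,\mathbb Eu(x_t,y_t)=V_t-\delta V_{t+1}$,
$$\sum_{t<N}\mathbb Eu(x_t,y_t)=\sum_{t<N}V_t+\frac{\delta(V_0-V_N)}{1-\delta}\ge-\frac{\delta T}{1-\delta}.$$
Long-run payoffs exist because the play is a finite Markov chain, so the claim for $Y$ follows. With $\kappa=(T-1)/(1-S)\in(0,1)$, all four outcomes satisfy $u(y,x)+\kappa u(x,y)\le1+\kappa$. Hence $X$ obtains at most $1+\kappa=(T-S)/(1-S)$.

**(b)** Take $w_{\mathrm C}=1-\xi$ and $w_{\mathrm D}=(1-\delta)S+\delta w_{\mathrm C}$. Equation (2) has the solution
$$p(\mathrm C,y)=1-\frac{u(\mathrm C,y)-w_{\mathrm C}}{\delta(w_{\mathrm C}-S)},\qquad p(\mathrm D,y)=1-\frac{u(\mathrm D,y)-S}{\delta(w_{\mathrm C}-S)} .$$
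Here $p(\mathrm D,\mathrm C)=1$. Since $\delta>\delta_1$, the other three values lie in $(0,1)$ for small $\xi>0$. Fix such a $\xi$. Let $\gamma_1=\min p$ and $\gamma_2=\gamma_1(1-\delta)^2/2$. Define the *fine* $f_t$ to be $\gamma_1$ for $t<n$ and $\gamma_2$ for $t\ge n$.

Call a window *clean* if it contains no defection of $Y$. Call a round *locked* if it is preceded by $n+1$ consecutive outcomes $(\mathrm D,\mathrm C)$. Let $\rho>0$ be small. Player $X$ uses $\pi_0=1/2$ and defects in locked rounds. In the other rounds it uses
$$\pi_t=p(x_{t-1},y_{t-1})-\rho\,\mathbf 1\{(x_{t-1},y_{t-1})=(\mathrm D,\mathrm C)\}-f_{t-1}\mathbf 1\{h_{t-1}\text{ is clean},\ y_{t-1}=\mathrm D\}.$$
This strategy has memory $n+1$. Below, the constants in $O(\rho)$ do not depend on $\boldsymbol q$ or $h$.

In an unlocked round with clean window $h$, the law of the future play depends only on $h$. We may therefore define the cost
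$$K(h,y)=-\delta^{-t}\,\mathbb E[Z_t\mid H_t,y]\ge0 .$$
It consists of fines, of terms $\rho$, and of a term $1$ for each locked round, all discounted. An unlocked round is followed by a locked one with probability at most $\rho$. Hence round $t+j$ is locked with probability at most $j\rho$, and the part of $K(h,y)$ other than fines is $O(\rho)$.

Every locked round has the window $(\mathrm D,\mathrm C)^n$. Every stretch of locked rounds directly follows an unlocked round with that same window, and it starts with probability at most $\rho$. Let $\mu_h$ be the expected discounted number of unlocked rounds with window $h$. Lemmas 1 and 2 give, for clean $h$,
$$\frac{\partial s_Y}{\partial q_h}=\Delta\,\mu_h\big[K(h,\mathrm D)-K(h,\mathrm C)+O(\rho)\big].\tag{7}$$

Let $\boldsymbol q$ be terminal, and first let $h$ be a clean opening window. The fine $\gamma_1$ is charged at most once in any play, so
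$$K(h,\mathrm D)\ge\delta\gamma_1,\qquad K(h,\mathrm C)\le\delta^2\gamma_1+\frac{\delta\gamma_2}{1-\delta}+O(\rho)=\delta\gamma_1\frac{1+\delta}2+O(\rho).$$
For small $\rho$, Eq. (7) forces $q_h=1$ whenever $\mu_h>0$. Player $X$ uses both actions with positive probability at every clean opening window. By induction on the length, all clean opening windows occur and have $q_h=1$. Every clean full window therefore occurs with positive probability in round $n$, which is unlocked.

For a clean full window, put $K(h)=q_hK(h,\mathrm C)+(1-q_h)K(h,\mathrm D)$. Let $K^*$ be the largest of these numbers. Definition 1 and Eq. (7) give
$$K(h)\le K(h,\mathrm C)+O(\rho).$$
Cooperation at $h$ incurs no fine and leads to a clean full window, in a round that is unlocked with probability at least $1-\rho$. Thus
$$K(h,\mathrm C)\le\delta K^*+O(\rho).$$
Together these inequalities give $K^*=O(\rho)$, and hence $K(h,\mathrm C)=O(\rho)$. Since $K(h,\mathrm D)\ge\delta\gamma_2$, the derivative (7) is positive for small $\rho$. Therefore $q_h=1$.

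It follows that $Y$ always cooperates. Player $X$ then defects in each round with probability at least $\min(1/2,\rho,1-p(\mathrm C,\mathrm C))>0$. A locked round is reached almost surely, and all later rounds are locked. ∎

Theorem 4 is proved in Appendices A–C.

## 5 Numerical examples

**A memory-1 opponent.** Take $(T,S)=(1.5,-0.5)$, one of the games simulated in [6], and $\delta=0.4>\delta_c=1/3$. Let $X$ toss a fair coin in round $0$, play tit-for-tat in rounds $1,\dots,8$, and defect from round $9$ on. Since $u(x,y)=1.5\cdot\mathbf 1\{x=\mathrm C\}-0.5\cdot\mathbf 1\{y=\mathrm C\}$,
$$\frac{s_Y}{1-\delta}=0.75+0.1\sum_{t\le7}\delta^t\,\mathbb P(y_t=\mathrm C)-0.5\sum_{t\ge8}\delta^t\,\mathbb P(y_t=\mathrm C).$$
For every $\boldsymbol q$, this gives
$$\frac{A_t}{1-\delta}\ge\frac{\delta^t}{30}\,\mathbf 1\{t\le7\}-\frac56\,\delta^{\max(8,t)} .$$
In particular $A_0>0$, so a terminal strategy cooperates in round $0$. Each of the windows $(\mathrm C,\mathrm C)$ and $(\mathrm D,\mathrm C)$ then occurs in round $1$ with probability $1/2$. For both windows,
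$$\frac1{1-\delta}\frac{\partial s_Y}{\partial q_h}\ge\frac1{150}-\frac56\,\delta^8\Big(7+\frac1{1-\delta}\Big)>0.0019 .$$
Every adapting path therefore ends in unconditional cooperation. Player $Y$ values this result at about $0.5496$, compared with $0.45$ for permanent defection. Nevertheless, it receives $-0.5$ in every round from round $9$ on.

**Long memories.** In the same game with $\delta=0.9$, Eq. (1) reads $0.85>40\cdot0.9^k$, which holds for $k=37$. One deterministic strategy thus totally exploits all terminal strategies with $n\ge37$. For $(T,S)=(1.1,-1)$, also simulated in [6], we have $\delta_c=1/2$. The exact threshold for long memories is only $1/11$.

**The conventional payoffs.** The values $(5,3,1,0)$ correspond to $(T,S)=(2,-0.5)$, so $\delta_c=1/2$ and $\delta_1=2/3$. In the original units, Theorem 3(a) limits $X$ to $13/3$ and leaves $Y$ at least $1$. For $\delta>2/3$, one more round of memory changes the long-run payoffs to $5$ and $0$.

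## 6 Discussion

Earlier work showed that a ZD player can lead a memory-1 adaptive player to cooperation, with or without discounting [2, 6]. We have shown that, for $\delta_c<\delta<1$, an adaptive player of any finite memory can be led to cooperate in return for nothing in the long run.

The effect needs both discounting and finite memory. A player who maximizes its long-run payoff can secure $P$ by always defecting. A discounting player who best responds among all strategies also secures $P$ in expectation, by the proof of Theorem 3(a). With both limitations, the long-run payoff falls to $S$, however close $\delta$ is to $1$ and however long the memory is. By Theorem 4, a known memory length $n$ postpones this by a number of rounds of order $n$.

Press and Dyson [1] showed that a longer memory brings no advantage against a given short-memory strategy. Theorem 3 shows that the situation changes when that strategy is adapted to the opponent under discounting.

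Our results concern the end points of adaptation. The derivatives for windows that first appear late are very small, and we give no bound on the number of adaptation steps. The results also concern long-run payoffs. At a global maximum, $Y$ still obtains at least $P$ by its own discounted criterion.

Two questions remain open. First, when $T+S\ne1$, we have not determined what $X$ can guarantee against all memory lengths for $\delta_0<\delta<\delta_c$. Second, under private observation errors, our strategy needs an upper bound on the opponent's memory. We do not know whether this can be avoided.

## Appendix A Implementation errors

We prove Theorem 4(a). Take $p$ and $\gamma$ from Lemma 2, and let $\varepsilon\le\gamma$. Player $X$ can realize any cooperation probability $\pi_t\in[\varepsilon,1-\varepsilon]$, and $Y$ realizes $\varepsilon+(1-2\varepsilon)q_h$. Lemmas 1–3 therefore hold for the realized actions, with an additional factor $1-2\varepsilon>0$ in Lemma 1.

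Choose $M>0$ with $e^{-2M^2}\le\eta$. A window of length $j\ge1$ belongs to $\mathcal W$ if $X$ cooperates in it at most $\varepsilon j+Mj^{2/3}$ times. Let $X$ use the teaching strategy with
$$a_t=\varepsilon+\alpha_t,\qquad \alpha_t=\gamma\,(\ln(t+3))^{-1/4}.$$
Then $\varepsilon+\alpha_t\le\pi_t\le1-\varepsilon$ in every round. The slowly vanishing excess $\alpha_t$ keeps long windows out of $\mathcal W$ until there is time to teach them.

We count the lessons before round $N$. Let $J=\lfloor\frac14\log_2N\rfloor$. There are at most $2\sqrt N$ windows of length at most $J$, and each causes at most one lesson.

For large $N$ and all $j>J$, we have $Mj^{2/3}\le\alpha_Nj/2$, because $\alpha_NJ^{1/3}\to\infty$. For $j\le t<N$, the Azuma–Hoeffding inequality [20] then shows that the suffix of $H_t$ of length $j$ lies in $\mathcal W$ with probability at most $e^{-j\alpha_N^2/2}$. Summing over $j>J$ and $t<N$ gives
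$$\mathbb E\Lambda_N\le2\sqrt N+\frac{2N}{\alpha_N^2}\,e^{-J\alpha_N^2/2}.$$
Hence $b(N)\,\mathbb E\Lambda_N/N=O(e^{-c\sqrt{\ln N}})$ for some $c>0$. This bound is summable along $N=2^k$. As in Section 4.3, the rounds that are not free almost surely have density zero.

In a free round, $X$ chooses $\mathrm C$ with probability $\alpha_t/(1-2\varepsilon)$, which tends to $0$. By the strong law for bounded martingale differences, $X$ chooses $\mathrm D$ with limiting frequency $1$.

Fix $n$. Outside a set of rounds of density zero, the cooperations of $X$ in $h_t$ are exactly its errors in the last $n$ rounds. The errors are independent. Therefore the limiting frequency of rounds with $h_t\notin\mathcal W$ is almost surely
$$\mathbb P\big(\mathrm{Bin}(n,\varepsilon)>\varepsilon n+Mn^{2/3}\big)\le e^{-2M^2n^{1/3}}\le\eta .$$
By Lemma 3(i), a terminal strategy chooses $\mathrm C$ in all other rounds $t\ge n$. ∎

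## Appendix B General errors

We prove Theorem 4(b). Keep the values $w_{\mathrm C},w_{\mathrm D}$ used in Section 4.1, and replace Eq. (2) by
$$(1-\delta)\tilde u(x,y)+\delta\big(w_{\mathrm D}+\Delta\,\mathbb E[p(x,\omega)\mid x,y]\big)=w_x .$$
For each $x$, these are two linear equations in $p(x,\mathrm C)$ and $p(x,\mathrm D)$. Their coefficients are within $O(\varepsilon)$ of those of the nonsingular system without errors. After decreasing $\gamma$ and choosing $\varepsilon_0\le1/6$ small, they have a solution in $[2\gamma,1-2\gamma]$.

Let $H_t$ now list all choices, signals and records before round $t$, and put $d_t=\pi_t-p(x_{t-1},\omega_{t-1})$. The proofs of Lemma 1 and of the identity in Lemma 2 apply, after taking the conditional mean over each $\omega_s$.

For an integer $L\ge m+2$, let $X$ use
$$\pi_0=\tfrac12,\qquad \pi_t=p(x_{t-1},\omega_{t-1})+\gamma\,4^{-(t-1)}\mathbf 1\{\omega_{t-1}=\mathrm C\}\quad(1\le t<L),\qquad \pi_t=0\quad(t\ge L).$$
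For $t\le L-2$, choosing $\mathrm C$ rather than $\mathrm D$ raises the mean of the next term of $Z_t$ by at least $(1-2\varepsilon)\gamma\delta(\delta/4)^t$. All later bonuses are nonnegative and total at most $\frac13\gamma\delta(\delta/4)^t$. For $s\ge L$, we have $-1\le d_s\le0$. Thus, for every $t$,
$$\frac{A_t}{\Delta}\ge\frac{\gamma\delta}3\Big(\frac\delta4\Big)^t\mathbf 1\{t\le L-2\}-\frac{\delta^{\max(L,\,t+1)}}{1-\delta}.\tag{B.1}$$

Call a record *possible* if it has positive probability under $(\mathrm C,\mathrm C)$ or $(\mathrm D,\mathrm C)$. Let $\beta$ be the smallest of these positive probabilities. Let $\boldsymbol q$ be terminal, with memory $n\le m$. We show by induction on $j\le n$ that $q_h=1$ for every window $h$ of $j$ possible records.

By the induction hypothesis, $Y$ chooses $\mathrm C$ at every proper prefix of $h$. Before round $L$, player $X$ chooses each action with conditional probability at least $\gamma$. Hence $\mathbb P(h_j=h)\ge(\gamma\beta)^j$. Lemma 1 and Eqs. (5) and (B.1) give
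$$\frac1\Delta\frac{\partial s_Y}{\partial q_h}\ge\frac{\gamma\delta}3\Big(\frac{\gamma\beta\delta}4\Big)^m-\frac{\delta^L}{1-\delta}\Big(L+\frac1{1-\delta}\Big).$$
The right-hand side is positive for $L=\lambda m$, where $\lambda$ is large and independent of $m$. Therefore $q_h=1$, which completes the induction.

As long as $Y$ chooses $\mathrm C$, it almost surely receives only possible records. It thus chooses $\mathrm C$ in every round. ∎

## Appendix C Lower bound on the delay

We prove Theorem 4(c). For $t<n$, the window $h_t$ is the whole history and can occur in no other round. By Lemma 1, a terminal strategy cooperates at such a history of positive probability only if $A_t\ge0$. Its normalized continuation payoff there is therefore at least $\delta^{-t}G(H_t,\mathrm D)\ge\delta S$.

Let $\varphi_s$ be the probability that the outcome of round $s$ is not $(\mathrm D,\mathrm C)$. Then $\mathbb Eu(x_s,y_s)\le S+(T-S)\varphi_s$. Hence, for every $t<n$,
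$$\delta S\le S+(1-\delta)(T-S)\sum_{s\ge t}\delta^{s-t}\varphi_s,\qquad\text{that is,}\qquad \sum_{s\ge t}\delta^{s-t}\varphi_s\ge\frac{|S|}{T-S}.$$
Summing over $t<n$ gives $\sum_s\varphi_s\ge n(1-\delta)|S|/(T-S)$. ∎
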